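\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\NN{\mathbb N}
\def\eps{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Lower bounds for individual trajectories of pure-delay systems
with a one-dimensional input space}
\author{Claude}
\date{Autonomous unpublished manuscript}

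\begin{abstract}
We study the system $\dot z(t)=Az(t-\tau)+bu(t)$ started from rest, where $A$
is a closed operator and $u$ is a scalar input. If $b\in D(A^\infty)$ and
$\norm{A^nb}^{1/n}$ is unbounded, then every non-zero input produces
superexponential growth. Along a sequence of times the trajectory is as large as
the admissibility constant, up to a time shift and a factor $e^{o(t)}$. For
diagonal systems on $l^2$ with distinct eigenvalues, all excited by $b\in l^2$,
some non-zero $L^2$ input has a bounded trajectory exactly when the distances
from the eigenvalues to the stability region are summable. We also obtain a
sharp integral test for the growth of the delayed heat equation in a rod with a
localised actuator and $L^2$ inputs. The proofs compare truncated Laplace
transforms on neighbouring sheets of the map $s\mapsto se^{s\tau}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

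This article concerns the growth of single trajectories of a system whose only
dependence on the state is through a delay, namely
\begin{equation}\label{eq:system}
\left\{\begin{array}{ll}
\dot z(t)=Az(t-\tau)+Bu(t), & t>0,\\
z(t)=0, & t\leq0.
\end{array}\right.
\end{equation}
Here $A$ is a closed operator on a complex Banach space $X$,
$B\in\mathcal L(\CC^m,X)$ and $\tau>0$. Our main interest is in the case $m=1$,
where $B$ is identified with a vector $b\in X$.

Without delay, infinite-time admissibility of a diagonal system is decided by a
Carleson measure criterion \cite{HR,Weiss}, which covers unbounded generators.
For \eqref{eq:system}, Partington and Zawiski \cite{PZ} proved infinite-time
admissibility under a summability condition on $b$, provided that $A$ is
diagonal with all eigenvalues in the bounded region
\begin{equation}\label{eq:Lambda}
\Lambda_\tau:=\Big\{\lambda\in\CC:\ 0<\tau\abs{\lambda}<\abs{\Arg\lambda}-\frac\pi2\Big\}.
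\end{equation}
Their result was extended to retarded systems in \cite{KPZ}, where the operator
acting on the delayed state is still bounded. The conclusions of \cite{PZ}
suggest that nothing positive should hold for the delayed heat equation. That
equation is indeed ill-posed, since it has exponential solutions with
arbitrarily large exponents \cite{JDM,DQR} (see also \cite{KPR}).

Ill-posedness is a statement about the worst data. It leaves open whether
\cite{PZ} can be extended by restricting the inputs, or by accepting some growth
of the state. This looks plausible, because a non-zero input can cancel the
unstable roots of any finite number of modes. We determine how much can be
gained in this way. Let $K(t)$ be the largest value of $\norm{z(t)}$ over inputs
of unit $L^2$ norm. If $m=1$, $b\in D(A^\infty)$ and $\norm{A^nb}^{1/n}$ is
unbounded, then \emph{every} non-zero locally integrable input satisfies
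\begin{equation}\label{eq:intro}
\limsup_{t\to\infty}\norm{z(t)}^{1/t}=\infty,\qquad
\limsup_{t\to\infty}\bigg(\frac{\norm{z(t+h)}}{K(t)}\bigg)^{1/t}\geq1
\end{equation}
for each $h>\min\supp u$ (Theorem~\ref{thm:main}). No assumption on the spectrum
of $A$ is made, and the subexponential loss in \eqref{eq:intro} cannot be
improved (Proposition~\ref{prop:sharp}).

Three further results complete the picture. For a diagonal system with distinct
eigenvalues, all excited by $b\in l^2$, a non-zero $L^2$ input with a bounded
trajectory exists if and only if $\sum_k\dist(\lambda_k,\Lambda_\tau)<\infty$
(Theorem~\ref{thm:diagonal}). For $m>1$ we describe exactly those $L^2$ inputs
that detect the worst growth of every system, up to a time shift and an
exponential factor (Theorem~\ref{thm:vector}). For the heat equation in a rod,
with $\tau=1$ and a non-zero localised actuator, no non-zero $L^2$ input gives
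$\norm{z(t)}=O((t^2\log t)^t)$, whereas any higher power of the logarithm can be
achieved by a suitable actuator (Theorem~\ref{thm:heat}).

Section~\ref{sec:2} fixes the setting and collects the function theory that we
need. The general results are proved in Section~\ref{sec:3}. Examples follow in
Section~\ref{sec:4} and closing remarks in Section~\ref{sec:5}.

\section{Preliminaries}\label{sec:2}

We write $\CC_\alpha:=\{s\in\CC:\re s>\alpha\}$ and $\CC_+:=\CC_0$, and $\hat g$
is the Laplace transform of $g$. The value of a constant $C$ may change from line
to line. The substitution $t\mapsto\tau t$ replaces $A$ by $\tau A$ and the delay
by $1$. Hence \emph{from now on $\tau=1$}, and we put $\Lambda:=\Lambda_1$.

\subsection{The pure-delay setting}

All functions of time vanish for $t<0$. For $u\in L^1_{loc}([0,\infty);\CC^m)$
and a locally integrable $g$ let
\[
U(t):=\int_0^tu(r)\,dr,\qquad (Jg)(t):=\int_0^tg(r-1)\,dr,\qquad \chi(s):=se^s .
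\]
If $g$ grows at most polynomially, then $\widehat{Jg}=\hat g/\chi$ on $\CC_+$.

\begin{defn}
A \emph{trajectory} of the input $u$ is a continuous function $z:\RR\to X$,
vanishing for $t\leq0$, such that $Jz(t)\in D(A)$ and $z(t)=AJz(t)+BU(t)$ for
all $t\geq 0$.
\end{defn}

By the method of steps an input has at most one trajectory. If the range of $B$
lies in $D(A^\infty):=\bigcap_nD(A^n)$, then the trajectory exists and is given
by the familiar delayed exponential formula (see e.g.\ \cite{KPA})
\begin{equation}\label{eq:steps}
z(t)=\sum_{n\geq0}A^nB\,J^nU(t)
=\int_0^t\sum_{0\leq n\leq r}\frac{(r-n)^n}{n!}A^nB\,u(t-r)\,dr .
\end{equation}
The first sum is finite, as $J^nU(t)=0$ for $t\leq n$. For scalar inputs this
regularity of $B$ cannot be avoided.

\begin{prop}\label{prop:smooth}
If $m=1$ and some non-zero input has a trajectory, then $b\in D(A^\infty)$.
\end{prop}

\begin{proof}
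Let $t_0:=\min\supp u$, so that $\min\supp J^nU=t_0+n$. Suppose that
$b\in D(A^n)$. The method of steps gives $z=\sum_{j\leq n}A^jb\,J^jU$ for
$t\leq t_0+n+1$. Therefore
\[
Jz(t)=\sum_{j\leq n}A^jb\,J^{j+1}U(t)\in D(A)\qquad\text{for }t\leq t_0+n+2 .
\]
The terms with $j<n$ lie in $D(A)$, and $J^{n+1}U(t)\neq0$ for some such $t$.
Thus $A^nb\in D(A)$.
\end{proof}

If $A$ is a generator, nothing is gained by allowing $b$ in the extrapolation
space $X_{-1}$. Indeed $z=bU$ on $[t_0,t_0+1]$, so an $X$-valued trajectory of a
non-zero input forces $b\in X$.

\subsection{The admissibility constant}

Let the range of $B$ lie in $D(A^\infty)$, and define
\begin{equation}\label{eq:KM}
K(t):=\sup_{\norm{u}_{L^2}\leq1}\norm{z(t)},\qquad
M(t):=\sum_{0\leq n\leq t}\frac{(t-n)^n}{n!}\norm{A^nB}.
\end{equation}
Both functions are non-decreasing. The forcing operator with values in the
extended state space $X\times L^2(-1,0;X)$ used in \cite{PZ} has, at time $t$, a
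norm between $K(t)$ and $\sqrt2K(t)$. Infinite-time admissibility therefore means
that $K$ is bounded. The triangle inequality in \eqref{eq:steps} gives
\begin{equation}\label{eq:upper}
K(t)\leq\norm{M}_{L^2(0,t)}\leq\sqrt t\,M(t).
\end{equation}
We shall bound trajectories from below by $M$, and hence also by $K$.

A vector $b\in D(A^\infty)$ is \emph{of exponential type} if
$\sup_{n\geq1}\norm{A^nb}^{1/n}<\infty$. Since
$\norm{A^nb}\leq M(2n)$ and $M(t)\leq\sum_n\norm{A^nb}t^n/n!$, this holds exactly
when $M$ is exponentially bounded. We also record that $v^n/n!\leq e^v$, with
$v=x(t-n)$, gives
\begin{equation}\label{eq:elementary}
(xe^x)^n\frac{(t-n)^n}{n!}\leq e^{xt}\qquad(x>0,\ 0\leq n\leq t).
\end{equation}

\subsection{Bounded analytic functions}

If $G\not\equiv0$ is bounded and analytic in $\CC_\alpha$, then by the canonical
factorisation there is a largest number $a(G)\geq0$ for which $e^{a(G)s}G(s)$ is
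bounded in $\CC_\alpha$. From \cite{AH} (see also \cite[Chapter 7]{Boas}) we take
the following

\begin{thm}[Ahlfors--Heins]\label{thm:AH}
For almost every $\theta\in(-\frac\pi2,\frac\pi2)$,
\[
\lim_{r\to\infty}r^{-1}\log\abs{G(\alpha+re^{i\theta})}=-a(G)\cos\theta .
\]
\end{thm}

We need this estimate in a strip around the ray.

\begin{prop}\label{prop:ray}
Let $G$ be as above and $\eps\in(0,1)$. There is $\kappa\in(0,\eps)$ such that,
with $\gamma(\rho):=\rho+i\kappa(\rho-\alpha)$,
\[
\log\abs{G(s)}=-\big(a(G)+o(1)\big)\rho\qquad\text{as }\rho\to\infty,
\]
uniformly for $\abs{s-\gamma(\rho)}\leq8$.
\end{prop}

\begin{proof}
We may assume that $\alpha=0$, $a(G)=0$ and $\abs G<1$. By the Blaschke
condition, the zeros $w_j$ of $G$ with $\abs{w_j}\geq1$ and
$\abs{\Arg w_j}\leq\frac\pi3$ satisfy $\sum_j\abs{w_j}^{-1}<\infty$. The angles
$\theta$ for which the ray $\Arg s=\theta$ passes within distance $16$ of $w_j$
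form a set of measure $O(\abs{w_j}^{-1})$. By the Borel--Cantelli lemma we can
choose $\theta\in(0,\arctan\eps)$ lying in only finitely many of these sets and
satisfying Theorem~\ref{thm:AH}. Put $\kappa:=\tan\theta$. For large $\rho$ the
function $-\log\abs G$ is positive and harmonic in the disc
$\abs{s-\gamma(\rho)}<16$, and it is $o(\rho)$ at the centre. Harnack's
inequality finishes the proof.
\end{proof}

The next two statements are used only for the sufficiency part of
Theorem~\ref{thm:diagonal}. Let $\mathcal U$ be the Banach space of power series
$\phi(\zeta)=\sum a_n\zeta^n$ that converge uniformly on the closed unit disc,
with the norm
\[
\norm\phi_{\mathcal U}:=\sup_{N\geq0}\ \max_{\abs\zeta\leq1}
\Big|\sum_{n\leq N}a_n\zeta^n\Big| .
\]

\begin{thm}[Vinogradov \cite{Vin}]\label{thm:Vin}
There is a constant $C_V$ such that, for every $\Phi\in\mathcal U^*$, the
function $g(\xi):=\sum_n\Phi(\zeta^n)\xi^n$ belongs to the Hardy space $H^{1/2}$
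of the disc and
\[
\Big(\frac1{2\pi}\int_0^{2\pi}\abs{g(e^{i\theta})}^{1/2}\,d\theta\Big)^2
\leq C_V\norm\Phi .
\]
\end{thm}

For this formulation, and a closely related use of it, see \cite{LM}. Duality
gives the following consequence, for which we claim no novelty.

\begin{prop}\label{prop:zeros}
Let $\zeta_j$ be distinct points with $0<\abs{\zeta_j}<1$ and
$\sum_j(1-\abs{\zeta_j})<\infty$. There is a power series $\phi$ with
$\phi(0)=1$ and $\phi(\zeta_j)=0$ for all $j$, whose partial sums are uniformly
bounded on the closed unit disc.
\end{prop}

\begin{proof}
Put $\Pi:=\prod_j\abs{\zeta_j}>0$ and fix $l$. For a functional
$\Phi(\phi)=\phi(0)-\sum_{j\leq l}\beta_j\phi(\zeta_j)$ we have
$g(1/\xi)=1-\sum_{j\leq l}\beta_j\xi/(\xi-\zeta_j)$. Let $\Theta$ be the Blaschke
product with zeros $\zeta_1,\dots,\zeta_l$. Then $\Theta(\xi)g(1/\xi)$ is
analytic on the closed disc and has modulus at least $\Pi$ at $0$.
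Subharmonicity and Theorem~\ref{thm:Vin} give $\norm\Phi\geq\Pi/C_V$, whatever
the $\beta_j$. By the Hahn--Banach theorem there is $\phi_l\in\mathcal U$
vanishing at $\zeta_1,\dots,\zeta_l$, with $\phi_l(0)=1$ and
$\norm{\phi_l}_{\mathcal U}\leq2C_V/\Pi$. Take for $\phi$ a locally uniform limit
of a subsequence.
\end{proof}

\section{Trajectories of pure-delay systems}\label{sec:3}

Formally, \eqref{eq:steps} says that $\hat z/\hat U=\sum_nA^nb\,\chi^{-n}$. In
the cases of interest this series diverges everywhere, and neither transform need
exist. Its partial sums, however, take equal values at points with the same image
under $\chi$, and we show that truncated transforms nearly share this symmetry.
The idea of bounding the coefficients of a divergent series by the discrepancy
between two sheets is familiar from the Ramis--Sibuya theorem \cite{Loday}. Here
it has to be carried out on a finite time interval, and in the presence of the
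zeros of the transformed input.

\subsection{Analysis of the characteristic function}

\begin{prop}\label{prop:sigma}
For $s\in\CC_{20}$ and $\varphi\in[0,2\pi]$ there is $w$ with $\abs w\leq7$ and
$\chi(s+w)=e^{i\varphi}\chi(s)$. For $\varphi=2\pi$ the point $\sigma(s):=s+w$
can be chosen to depend analytically on $s$ and to satisfy
\begin{equation}\label{eq:sigma}
\sigma(s)+\Log\sigma(s)=s+\Log s+2\pi i,\qquad
\abs{\sigma(s)-s-2\pi i}\leq\frac{11}{\abs s}.
\end{equation}
On the segment $\Gamma(s)$ from $s$ to $\sigma(s)$ we have
$\abs\chi\leq e^{18/\abs s}\abs{\chi(s)}$, and for every integer $j$
\begin{equation}\label{eq:orth}
\frac1{2\pi i}\int_{\Gamma(s)}\chi(\zeta)^{j-1}\chi'(\zeta)\,d\zeta=
\begin{cases}1,&j=0,\\0,&j\neq0.\end{cases}
\end{equation}
\end{prop}

\begin{proof}
If $\abs w\leq7$ and $\abs s>20$, then
$\abs{\Log(1+w/s)}\leq11/\abs s<7-2\pi$. Hence
$w\mapsto i\varphi-\Log(1+w/s)$ maps the disc $\abs w\leq7$ into itself, and its
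derivative has modulus at most $1/13$. The fixed point is the required $w$. It is
a uniform limit of iterates analytic in $s$, and it satisfies \eqref{eq:sigma}
when $\varphi=2\pi$. For $\zeta\in\Gamma(s)$ we have
$\abs\zeta\leq\abs se^{7/\abs s}$ and $\abs{\re(\zeta-s)}\leq11/\abs s$, which
gives the bound on $\chi$. Finally, \eqref{eq:orth} follows from
$\chi\circ\sigma=\chi$ if $j\neq0$, and from \eqref{eq:sigma} if $j=0$.
\end{proof}

The next Proposition is the central step. Note that its conclusion does not
involve the size of the bound in hypothesis (ii).

\begin{prop}\label{prop:core}
Let $\eps\in(0,1)$, $\eta>0$, $T\geq2\eta$ and $y\geq22/\eps$. Let
$\gamma(\rho)=\rho+i\kappa(\rho-\alpha)$, where $0\leq\kappa\leq\eps$ and
$0\leq\alpha\leq y$. Let $p:=\sum_{0\leq n<T}c_n\chi^{-n}$ have coefficients in
a Banach space $Y$. Suppose that a scalar function $F$ and a $Y$-valued function
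$Z$ are analytic near the half-plane $H:=\{\re s\geq y-\eps\}$, and that
\begin{itemize}
\item[(i)] $\abs F\leq L$ and $\norm Z\leq N$ on $H$;
\item[(ii)] $e^{Ts}\big(Z(s)-p(s)F(s)\big)$ is bounded on $H$;
\item[(iii)] $\abs F\geq e^{-\eta\rho/2}$ on $\Gamma(\gamma(\rho))$ for every
$\rho\geq y$.
\end{itemize}
Then, with $t:=T-2\eta$,
\[
\sum_{0\leq n\leq t}\frac{(t-n)^n}{n!}\norm{c_n}
\leq\Big(3+\frac{2L}\eta\Big)(1+T)\,N\,e^{2\eps T}e^{y(T-\eta)} .
\]
\end{prop}

\begin{proof}
\begin{itemize}
\item[1.] If $\re s\geq y$, then $\Gamma(s)\subset H$ by \eqref{eq:sigma}. For
such $s$ define
\[
D(s):=Z(\sigma(s))F(s)-Z(s)F(\sigma(s)).
\]
By (i), $\norm D\leq2LN$. Since $p\circ\sigma=p$, the function $D$ does not
change when $Z$ is replaced by $Z-pF$. Thus $e^{Ts}D(s)$ is bounded for
$\re s\geq y$, by (ii). The Phragm\'en--Lindel\"of principle now gives
\begin{equation}\label{eq:PL}
\norm{D(s)}\leq2LN\,e^{-T(\re s-y)}\qquad(\re s\geq y).
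\end{equation}

\item[2.] Put $f:=Z/F$. Fix $n\leq t$ and define, for $\rho\geq y$,
\[
a(\rho):=\frac1{2\pi i}\int_{\Gamma(\gamma(\rho))}
f(\zeta)\chi(\zeta)^{n-1}\chi'(\zeta)\,d\zeta .
\]
The path has length at most $7$. As $\abs{\gamma(\rho)}\leq(1+\eps)\rho$ and
$18/y\leq\eps$, on this path we have
\begin{equation}\label{eq:onpath}
\abs\chi\leq e^{2\eps}\rho e^\rho,\qquad\abs{\chi'/\chi}\leq2 .
\end{equation}
Hence (i) and (iii) give
\begin{equation}\label{eq:start}
\norm{a(y)}\leq3Ne^{\eta y}e^{2\eps n}(ye^y)^n .
\end{equation}

\item[3.] If $f$ is replaced by $p$ in the definition of $a(\rho)$, the result is
$c_n$, by \eqref{eq:orth}. By (ii), (iii) and \eqref{eq:onpath},
\[
\norm{a(\rho)-c_n}=O\big(\rho^ne^{(n+\eta/2-T)\rho}\big).
\]
Since $n\leq T-2\eta$, it follows that $a(\rho)\to c_n$ as $\rho\to\infty$.

\item[4.] The integrand has a primitive near the path, and
$\chi'(\sigma(s))\sigma'(s)=\chi'(s)$. Therefore, with $s=\gamma(\rho)$,
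\[
a'(\rho)=\frac{\gamma'(\rho)}{2\pi i}\,
\frac{D(s)}{F(s)F(\sigma(s))}\,\chi(s)^{n-1}\chi'(s).
\]
Using $\abs{\gamma'}\leq2$, (iii), \eqref{eq:PL} and \eqref{eq:onpath} we obtain
\begin{equation}\label{eq:derivative}
\norm{a'(\rho)}\leq2LN\,e^{\eta\rho-T(\rho-y)}e^{2\eps n}(\rho e^\rho)^n .
\end{equation}

\item[5.] By point 3, $c_n=a(y)+\int_y^\infty a'(\rho)\,d\rho$. Combining
\eqref{eq:start} and \eqref{eq:derivative} with \eqref{eq:elementary} gives
\begin{align*}
\frac{(t-n)^n}{n!}\norm{c_n}
&\leq Ne^{2\eps T}\Big(3e^{y(t+\eta)}
+2L\int_y^\infty e^{\rho(t+\eta)-T(\rho-y)}\,d\rho\Big)\\
&=Ne^{2\eps T}\Big(3+\frac{2L}\eta\Big)e^{y(T-\eta)} .
\end{align*}
There are at most $1+T$ values of $n$, and the result follows.\qedhere
\end{itemize}
\end{proof}

\subsection{Analysis of a single trajectory}

In this subsection $m=1$. We begin with an estimate on a finite time interval.

\begin{prop}\label{prop:finite}
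Let $u\in L^1_{loc}[0,\infty)$ with $\min\supp u=0$, and let $\eps,\eta\in(0,1)$
and $L_1>0$. There are $x_0\geq1$ and $C$, depending only on $u,\eps,\eta,L_1$,
with the following property. If $x\geq x_0$, $T\geq2\eta$ and
\begin{equation}\label{eq:Ubound}
\abs{U(r)}\leq L_1e^{x(r-\eta)}\qquad(\eta\leq r\leq T),
\end{equation}
then for every $A$ and every $b\in D(A^\infty)$
\[
M(T-2\eta)\leq Ce^{5\eps T}e^{x(T-\eta)}\max_{0\leq r\leq T}e^{-xr}\norm{z(r)} .
\]
\end{prop}

\begin{proof}
\begin{itemize}
\item[1.] Denote the maximum by $Q$, put $y:=x+2\eps$ and define the entire
functions
\begin{gather*}
G(s):=\int_0^\eta e^{-sr}U(r)\,dr,\qquad F(s):=\int_0^Te^{-sr}U(r)\,dr,\\
Z(s):=\int_0^Te^{-sr}z(r)\,dr .
\end{gather*}
For $\re s\geq x+\eps$ we have $\norm{Z(s)}\leq Q/\eps$ and, by
\eqref{eq:Ubound},
\begin{equation}\label{eq:FG}
\abs{F(s)-G(s)}\leq\frac{L_1}\eps e^{-\eta\re s}.
\end{equation}
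Thus (i) of Proposition~\ref{prop:core} holds with $N=Q/\eps$ and
$L=\int_0^\eta\abs U+L_1/\eps$.

\item[2.] Take $c_n:=A^nb$. Then $pF$ is the Laplace transform of
$\sum_{n<T}A^nb\,J^n(U1_{[0,T]})$. This function grows at most polynomially, and
by \eqref{eq:steps} it equals $z$ on $[0,T]$. This gives (ii).

\item[3.] The function $G$ is bounded in $\CC_+$ and depends on neither $x$ nor
$T$. Since $0\in\supp U$, the Paley--Wiener theorem shows that $a(G)=0$. Let
$\gamma$ be the ray given by Proposition~\ref{prop:ray} with $\alpha=0$. Choose
$x_0\geq22/\eps$ so large that, for $\rho\geq x_0$,
\[
\abs G\geq2e^{-\eta\rho/2}\ \text{ on }\Gamma(\gamma(\rho)),\qquad
\frac{L_1}\eps e^{-\eta(\rho-1)}\leq e^{-\eta\rho/2}.
\]
Together with \eqref{eq:FG} this gives (iii). Proposition~\ref{prop:core} now
yields the claim, because $1+T\leq e^{\eps T}/\eps$.\qedhere
\end{itemize}
\end{proof}

We are ready for the principal result. By \eqref{eq:upper} it implies
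\eqref{eq:intro}.

\begin{thm}\label{thm:main}
Let $u\in L^1_{loc}[0,\infty)$ be non-zero and let $h>\min\supp u$.
\begin{itemize}
\item[(a)] If $u\in L^2(0,\infty)$, there is $C$, depending only on $u$ and $h$,
such that for every closed $A$ and every $b\in D(A^\infty)$
\begin{equation}\label{eq:test}
M(t)\leq Ce^{Ct}\max_{r\leq t+h}\norm{z(r)}\qquad\text{for all }t\geq0 .
\end{equation}
\item[(b)] If $A$ is closed and $b\in D(A^\infty)$ is not of exponential type,
then, with no restriction on the growth of $u$,
\[
\limsup_{t\to\infty}\norm{z(t)}^{1/t}=\infty,\qquad
\limsup_{t\to\infty}\bigg(\frac{\norm{z(t+h)}}{M(t)}\bigg)^{1/t}\geq1 .
\]
\end{itemize}
\end{thm}

\begin{proof}
\begin{itemize}
\item[1.] After a translation in time we may assume that $\min\supp u=0$. Fix
$\eta\in(0,1)$ with $2\eta\leq h$, so that $M(T-h)\leq M(T-2\eta)$ for $T\geq h$.

\item[2.] If $u\in L^2$, then $\abs{U(r)}\leq\sqrt r\norm u_{L^2}$. Thus
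\eqref{eq:Ubound} holds with $L_1=e\norm u_{L^2}$ for all $x\geq1$ and all $T$.
Proposition~\ref{prop:finite} with $\eps=\frac12$, $x=x_0$ and $T=t+h$
proves (a).

\item[3.] For (b) we first bound the input by the trajectory. The graph of $A$ is
closed and does not contain $(0,b)$. Hence there is a bounded functional $\ell$
on $X\times X$ that vanishes on the graph and has $\ell(0,b)=1$. Then
$U(t)=\ell(Jz(t),z(t))$, so that
\begin{equation}\label{eq:Ufromz}
\abs{U(t)}\leq C_1\Big(\norm{z(t)}+\int_0^t\norm{z(r)}\,dr\Big).
\end{equation}

\item[4.] Put $L_0:=1+\max_{r\leq3}\norm{z(r)}$, and for $x\geq1$ let
\[
T_x:=\inf\big\{r\geq\eta:\ \norm{z(r)}\geq L_0e^{x(r-\eta)}\big\}\in(3,\infty].
\]
Consider a finite $T$ with $3\leq T\leq T_x$. Then
$\max_{r\leq T}e^{-xr}\norm{z(r)}\leq L_0$, and \eqref{eq:Ufromz} gives
\eqref{eq:Ubound} with $L_1=3C_1L_0$, a constant independent of $x$ and $T$. Fix
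$\eps\in(0,1)$. For $x\geq x_0$, Proposition~\ref{prop:finite} gives
\begin{equation}\label{eq:record}
M(T-2\eta)\leq Ce^{5\eps T}L_0e^{x(T-\eta)},
\end{equation}
again with $C$ independent of $x$ and $T$.

\item[5.] If $T_x=\infty$ for some $x\geq x_0$, then \eqref{eq:record} makes $M$
exponentially bounded, contrary to the assumption on $b$. So $T_x$ is finite and
\[
\norm{z(T_x)}=L_0e^{x(T_x-\eta)}\qquad(x\geq x_0).
\]
As $T_x>3$ and $z$ is locally bounded, $T_x\to\infty$ when $x\to\infty$. This
proves the first assertion. Moreover, \eqref{eq:record} with $T=T_x$ gives
$M(T_x-h)\leq Ce^{5\eps T_x}\norm{z(T_x)}$ for large $x$. The second upper limit
is therefore at least $e^{-5\eps}$, and $\eps$ was arbitrary.\qedhere
\end{itemize}
\end{proof}

\subsection{Analysis of diagonal systems}

Now let $X=l^2$ and $(Az)_k=\lambda_kz_k$ on the maximal domain, as in \cite{PZ}.
We ask how far the hypothesis $\lambda_k\in\Lambda$ can be relaxed if only
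\emph{one} non-zero input is required to have a bounded trajectory. A \emph{root}
for $\lambda$ means a solution $w$ of $\chi(w)=\lambda$.

\begin{prop}\label{prop:roots}
For every $R\geq1$ there is $C$ such that the following hold when
$\abs\lambda\leq R$.
\begin{itemize}
\item[(a)] If $\lambda\notin\overline\Lambda$, there is a root $w\in\CC_+$ with
$\abs{\im w}\leq\pi$ and $\dist(\lambda,\Lambda)\leq C\re w$.
\item[(b)] Every root $w\in\CC_+$ satisfies $\abs w\leq R$ and
$\re w\leq C\dist(\lambda,\Lambda)$.
\item[(c)] There is a set $S(\lambda)\subset\CC_{-1/2}$ of at most $C$ roots,
containing all roots with $\re w\geq0$, such that
\[
\frac1{s-\lambda e^{-s}}=\sum_{w\in S(\lambda)}\frac1{(1+w)(s-w)}+g_\lambda(s),
\qquad\norm{g_\lambda}_{H^2(\CC_+)}\leq C .
\]
\end{itemize}
\end{prop}

\begin{proof}
\begin{itemize}
\item[1.] For (a) we may assume, by conjugation, that $\lambda=re^{i\theta}$ with
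$\theta\in[0,\pi]$ and $r>r_0:=\max\{0,\theta-\frac\pi2\}$. For $x>0$ let
$\nu=\nu(x)\in[0,\theta]$ solve $\nu+\arctan(\nu/x)=\theta$. This function is
continuous, $\limsup_{x\to0}\nu(x)\leq r_0$, and $\chi(x+i\nu)$ has argument
$\theta$. The modulus of $\chi(x+i\nu)$ is less than $r$ for small $x$ and tends
to infinity with $x$. So $w=x+i\nu$ is a root for some $x>0$.

Put $w':=i\min\{\nu,\frac\pi2\}$, so that $\chi(w')\in\overline\Lambda$. If
$\nu>\frac\pi2$, then $\nu-\frac\pi2\leq\arctan(x/\nu)\leq x$. In every case
$\abs{w-w'}\leq2x$ and $\abs{w'}\leq\abs w\leq R$. Part (a) follows, as $\chi$ is
Lipschitz on $\abs s\leq R$.

\item[2.] For $s\in\CC_+$ we have $\abs s\leq\abs{\chi(s)}$ and
$\abs{\Arg\chi(s)}\leq\frac\pi2+\abs s$. Thus $\chi(\CC_+)$ does not meet
$\Lambda$, as is also shown in \cite[Proposition 3.5]{PZ}. Let $w\in\CC_+$ be a
root. Then $\abs w\leq R$ and $\abs{\chi'(w)}\geq1$, while $\chi''$ is bounded on
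$\abs s\leq2R$. Hence there is $c\in(0,1)$, depending only on $R$, such that
$\abs{\chi(s)-\lambda}\geq\frac c2\re w$ on the circle $\abs{s-w}=c\re w$. By
Rouch\'e's theorem $\chi(\CC_+)$ contains the open disc of radius
$\frac c2\re w$ about $\lambda$. This proves (b).

\item[3.] By compactness it suffices to prove (c) for $\lambda$ near a given
$\lambda_0$. The roots with $\re w\geq-\frac12$ satisfy $\abs w\leq2R$, and at
such a root $s-\lambda e^{-s}$ has derivative $1+w\neq0$. Choose
$c\in(0,\frac12)$ so that the line $\re s=-c$ contains no root for $\lambda_0$,
and let $S(\lambda)$ consist of the roots to the right of it. For $\lambda$ near
$\lambda_0$ their number is constant, they stay away from the line, and on the
line $\abs{s-\lambda e^{-s}}\geq c'(1+\abs s)$ with a fixed $c'>0$. Then
$g_\lambda$ is analytic for $\re s\geq-c$, is $O(1/\abs s)$ there, and has
uniformly bounded $L^2$ norm on the line. This gives (c).\qedhere
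\end{itemize}
\end{proof}

\begin{thm}\label{thm:diagonal}
Let the eigenvalues $\lambda_k\in\CC$ be distinct, and let $b\in l^2$ with
$b_k\neq0$ for all $k$. Some non-zero $u\in L^2(0,\infty)$ has a bounded
trajectory if and only if
\begin{equation}\label{eq:Blaschke}
\sum_{k\in\NN}\dist(\lambda_k,\Lambda)<\infty .
\end{equation}
\end{thm}

\begin{proof}
\begin{itemize}
\item[1.] Suppose that such an input exists. By Proposition~\ref{prop:smooth} and
Theorem~\ref{thm:main}, $b$ is of exponential type. Since
$\abs{\lambda_k}^n\abs{b_k}\leq\norm{A^nb}$ for all $n$, the eigenvalues are
bounded. On $\CC_+$ we have
\[
(s-\lambda_ke^{-s})\hat z_k(s)=b_k\hat u(s),
\]
so $\hat u\in H^2(\CC_+)$ vanishes at every root $w\in\CC_+$ for every
$\lambda_k$. These roots form a bounded set, and different eigenvalues have
different roots. The Blaschke condition gives $\sum\re w<\infty$, and
\eqref{eq:Blaschke} follows from Proposition~\ref{prop:roots}(a).

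\item[2.] Conversely, assume \eqref{eq:Blaschke}. Then $A$ is bounded. Let $W$ be
the set of all roots in $\CC_+$ for all the $\lambda_k$. By
Proposition~\ref{prop:roots}(b) and (c), $\sum_{w\in W}\re w<\infty$. Apply
Proposition~\ref{prop:zeros} to the set $\{e^{-w}:w\in W\}$ to obtain
$\phi=\sum a_n\zeta^n$, and put $u:=a_n$ on $[n,n+1)$. Then $0\neq u\in L^2$, and
\[
\hat u(s)=\frac{1-e^{-s}}s\,\phi(e^{-s})
\]
vanishes on $W$. The partial sums of $\phi$ are uniformly bounded, so the
functions $V_\nu(t):=\int_0^te^{-i\nu r}u(r)\,dr$ satisfy $\abs{V_\nu(t)}\leq V$
for some $V$ and all $\nu\in\RR$, $t\geq0$.

\item[3.] Let $w=x+i\nu\in S(\lambda_k)$. Then
\[
\Big|\int_0^te^{w(t-r)}u(r)\,dr\Big|=\Big|\int_0^te^{x(t-r)}\,dV_\nu(r)\Big|\leq2V .
\]
For $x\leq0$ this follows by integrating by parts. For $x>0$ we first use
$\hat u(w)=0$ to replace $\int_0^t$ by $-\int_t^\infty$, and then integrate by
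parts. Proposition~\ref{prop:roots}(c), the Paley--Wiener theorem and the
Cauchy--Schwarz inequality now give
$\abs{z_k(t)}\leq C\abs{b_k}(V+\norm u_{L^2})$, with $C$ independent of $k$ and
$t$. Hence $z$ is bounded in $l^2$.\qedhere
\end{itemize}
\end{proof}

\subsection{Analysis of systems with several inputs}

Theorem~\ref{thm:main} is false for $m=2$. Indeed, if $B=(b,Ab)$ and
$v\in C_c^\infty(0,\infty)$, the input $(\dot v(t),-v(t-1))$ has the trajectory
$v(t)b$. We show that, for $L^2$ inputs, relations of this kind between the
components are the only obstruction to \eqref{eq:test}.

\begin{defn}
An input $u\in L^2(0,\infty;\CC^m)$ is \emph{degenerate} if there is a row
$q=(q_1,\dots,q_m)\not\equiv0$ of functions, bounded and analytic outside some
disc, such that $q(\chi(s))\hat u(s)=0$ whenever $\re s$ is large.
\end{defn}

For $m=1$ only the zero input is degenerate.

\begin{thm}\label{thm:vector}
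Let $u\in L^2(0,\infty;\CC^m)$.
\begin{itemize}
\item[(a)] If $u$ is not degenerate, there are $C$ and $h$, depending only on
$u$, such that \eqref{eq:test} holds for every closed $A$ and every $B$ with
range in $D(A^\infty)$.
\item[(b)] If $u$ is degenerate, then for every unbounded diagonal $A$ on $l^2$
there is $B$ with range in $D(A^\infty)$ such that the trajectory of $u$ is
exponentially bounded, while $M$ and $K$ are not.
\end{itemize}
\end{thm}

\begin{proof}
\begin{itemize}
\item[1.] Let $\mathcal N$ be the field of quotients of functions bounded and
analytic in some right half-plane, two functions being identified if they agree
for large $\re s$. Composition with $\sigma$ is an endomorphism of $\mathcal N$.
We claim that if $g\in\mathcal N$ and $g\circ\sigma=g$, then $g=q\circ\chi$,
where $q$ is analytic outside a disc and has at most a pole at infinity.

Apply Proposition~\ref{prop:ray} to the denominator of $g$, and let $S$ be the
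union of the discs $\abs{s-\gamma(\rho)}<8$ over $\rho>\rho_0$. In these discs
$\log\abs\chi=\rho+\log\rho+O(1)$. So for large $\rho_0$ the function $g$ is
analytic on $S$ and bounded there by a power of $\abs\chi$. By the first
assertion of Proposition~\ref{prop:sigma}, $\chi(S)$ contains the exterior of a
disc.

Suppose that $s,s'\in S$ and $\chi(s)=\chi(s')$. Then $\abs{s-s'}=O(1)$, so
$s'+\Log s'=s+\Log s+2\pi ij$ with an integer $j$ bounded independently of
$\rho_0$. We may take $j\geq0$. The map $s\mapsto s+\Log s$ is injective on
$\CC_+$, since its derivative has positive real part. Hence, for large $\rho_0$,
\eqref{eq:sigma} shows that $s'$ is the iterate $\sigma^j(s)$, and $g(s')=g(s)$.
Thus $q(\chi(s)):=g(s)$ is well defined and of polynomial growth. It is analytic
because $\chi'\neq0$ on $S$. The identity theorem gives the claim.

\item[2.] Define the $m\times m$ matrix function
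\[
\mathbf F:=(\hat U,\ \hat U\circ\sigma,\ \dots,\ \hat U\circ\sigma^{m-1}),
\qquad \Delta:=\det\mathbf F .
\]
It is bounded and analytic in $\CC_{20+m}$. Suppose that $\Delta\equiv0$. Let
$k<m$ be the first index such that $\hat U\circ\sigma^k$ lies in the
$\mathcal N$-span $E$ of the preceding columns. Then $E$ has dimension $k$,
contains $\hat U$, and is mapped into itself by composition with $\sigma$.

Choose $k$ coordinates onto which $E$ projects bijectively, and take the basis of
$E$ that projects onto the standard basis. Composition with $\sigma$ does not
change these coordinates of a basis vector, so it fixes the vector. The basis
thus has entries in the subfield fixed by $\sigma$. Since $k<m$, some non-zero
row with entries in that subfield annihilates $E$. By point 1, after division by
a power of $\chi$, this row shows that $u$ is degenerate.

\item[3.] In case (a) we therefore have $\Delta\not\equiv0$. Put
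$\eta:=2a(\Delta)+1$, $h:=2\eta$, $T:=t+h$ and $c_n:=A^nB$. Let
\[
Z_0(s):=\int_0^Te^{-sr}z(r)\,dr,\qquad
Z:=(Z_0,\ Z_0\circ\sigma,\ \dots,\ Z_0\circ\sigma^{m-1})\adj\mathbf F .
\]
As in point 2 of the proof of Proposition~\ref{prop:finite},
$e^{Ts}(Z_0-p\hat U)$ is bounded on $\CC_1$. Since $p\circ\sigma=p$, it follows
that $e^{Ts}(Z-p\Delta)$ is bounded on $\CC_{20+m}$. There we also have
$\norm Z\leq C\max_{r\leq T}\norm{z(r)}$, with $C$ depending only on $u$. Now
apply Proposition~\ref{prop:core} with $Y=\mathcal L(\CC^m,X)$, $F=\Delta$,
$\eps=\frac12$, the ray given by Proposition~\ref{prop:ray} for $\Delta$, and a
large $y$ depending only on $u$. This gives \eqref{eq:test}.

\item[4.] In case (b) let $q$ be bounded and analytic for $\abs\lambda>R$, where
$R\geq1$. Choose distinct indices $k_j$ with $\abs{\lambda_{k_j}}\geq2R+j$ and
$q(\lambda_{k_j})\neq0$. Let the $k$-th row of $B$ be
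$e^{-\abs{\lambda_k}}q(\lambda_k)$ for these indices, and zero otherwise. The
range of $B$ lies in $D(A^\infty)$, and some column of $B$ is not of exponential
type. By Theorem~\ref{thm:main} applied to that column, neither $K$ nor $M$ is
exponentially bounded.

For the chosen indices the relation $q(\chi)\hat U=0$ gives
\[
\hat z_k=e^{-\abs{\lambda_k}}\,\chi\,
\frac{q(\lambda_k)-q(\chi)}{\chi-\lambda_k}\,\hat U .
\]
The function $w\mapsto q(1/w)$ is Lipschitz on $\abs w\leq1/(2R)$. Hence
$\hat z_k$ extends analytically to $\CC_{2R}$, where
$\abs{\hat z_k}\leq Ce^{-\abs{\lambda_k}}\abs{\hat U}$ with $C$ independent of
$k$. The function $\hat U=\hat u/s$ belongs to $H^2(\CC_{2R})$ and is integrable
on the line $\re s=3R$. Inversion gives
$\abs{z_k(t)}\leq Ce^{-\abs{\lambda_k}}e^{3Rt}$, so $z$ is exponentially
bounded.\qedhere
\end{itemize}
\end{proof}

\section{Examples}\label{sec:4}

We return to $m=1$. The first example turns Theorem~\ref{thm:main} into an exact
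growth criterion, and the second shows that its error term is the right one.

\subsection{Heat equation with a localised actuator}

Take the rod from \cite[Section 4.2]{PZ}, that is, $X=L^2(0,\pi)$ and $Az=z''$
on $W^{2,2}(0,\pi)\cap W_0^{1,2}(0,\pi)$. Fix a non-empty open interval $I$ with
$\overline I\subset(0,\pi)$.

\begin{thm}\label{thm:heat}
For a non-decreasing $\omega:[0,\infty)\to[1,\infty)$ the following are
equivalent:
\begin{itemize}
\item[(i)] for some non-zero $b\in X$ vanishing outside $I$, some non-zero
$u\in L^2(0,\infty)$ has a trajectory with $\norm{z(t)}=O(e^{t\omega(t)})$;
\item[(ii)] for some non-zero $b\in C_c^\infty(I)$ we have
$K(t)=O(e^{t\omega(t)})$;
\item[(iii)] $\displaystyle\int_0^\infty
\frac{dt}{\sqrt{\omega(t)e^{\omega(t)}}}<\infty$.
\end{itemize}
\end{thm}

\begin{proof}
Write $\Omega:=\omega e^\omega$. It is clear that (ii) implies (i).
\begin{itemize}
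\item[1.] Assume (i). By Proposition~\ref{prop:smooth}, $b\in D(A^\infty)$, so
the odd $2\pi$-periodic extension of $b$ is smooth. In terms of the sine
coefficients $b_k$ put $N_j:=(\sum_kk^{2j}\abs{b_k}^2)^{1/2}$. This sequence is
logarithmically convex, $N_{2n}=\norm{A^nb}$ and
$\norm{b^{(j)}}_\infty\leq CN_{j+1}$.

By the Denjoy--Carleman theorem \cite[Theorem 19.11]{Rudin}, the class defined by
a logarithmically convex sequence $(M_j)$ fails to be quasi-analytic if and only
if $\sum M_{j}/M_{j+1}<\infty$, and if and only if $\sum M_j^{-1/j}<\infty$. Our
non-zero function $b$ vanishes on an interval. Hence $\sum N_j/N_{j+1}<\infty$,
and consequently
\begin{equation}\label{eq:DC}
\sum_{n\geq1}\norm{A^nb}^{-1/(2n)}<\infty .
\end{equation}

\item[2.] Take $h$ as in Theorem~\ref{thm:main}. For $n\geq h$ put
$x:=\omega(3n)$ and $t:=n+n/x$, so that $t+h\leq3n$. By \eqref{eq:test},
\[
x^{-n}\norm{A^nb}\leq\frac{(t-n)^n}{n!}\norm{A^nb}\leq M(t)
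\leq Ce^{Cn}e^{(n+h)x}.
\]
If $x\leq n$, this gives $\Omega(3n)^{-1/2}\leq C\norm{A^nb}^{-1/(2n)}$. If
$x>n$, then $\Omega(3n)^{-1/2}\leq e^{-n/2}$. Thus \eqref{eq:DC} implies
$\sum_n\Omega(3n)^{-1/2}<\infty$, which is (iii).

\item[3.] Assume (iii). Put $a_j:=\min\{c,4\Omega(j/2)^{-1/2}\}$ for $j\geq0$,
with $c>0$ so small that $\sum_ja_j$ is less than the length of $I$. By
\cite[Theorem 1.3.5]{Hormander}, the infinite convolution of the functions
$a_j^{-1}1_{[0,a_j]}$ is smooth, has integral $1$, and has $l$-th derivative
bounded by $2^l/(a_0\cdots a_l)$. Let $b$ be a translate of it supported in $I$.
Only finitely many $a_j$ equal $c$, so
\[
\norm{A^nb}\leq C\,4^{-n}\Omega(n)^n .
\]
By \eqref{eq:elementary}, $M(r)\leq Ce^{r\omega(t)}$ for $r\leq t$. Now (ii)
follows from \eqref{eq:upper}.\qedhere
\end{itemize}
\end{proof}

If $e^{\omega(t)}=Ct^2(\log t)^\beta$ for large $t$, then (iii) holds exactly
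when $\beta>1$. Hence every non-zero $b\in C_c^\infty(I)$ and every non-zero
$u\in L^2(0,\infty)$ give
\[
\limsup_{t\to\infty}\frac{\norm{z(t)}^{1/t}}{t^2\log t}=\infty ,
\]
and this statement becomes false if $\log t$ is replaced by $(\log t)^\beta$ with
any $\beta>1$.

\subsection{An input with a subexponential gain}

Theorem~\ref{thm:main}(b) says that no input gains a factor $e^{-\delta t}$ over
$K$ with a fixed $\delta>0$. Every smaller gain does occur.

\begin{prop}\label{prop:sharp}
Let $A$ be an unbounded diagonal operator on $l^2$, and let
$\delta:[0,\infty)\to(0,1]$ tend to $0$ at infinity. There are
$b\in D(A^\infty)$, not of exponential type, and a non-zero $u\in L^2(0,\infty)$
such that
\[
\max_{r\leq t+\sqrt t}\norm{z(r)}\leq e^{-t\delta(t)}K(t)
\qquad\text{for all large }t .
\]
\end{prop}

\begin{proof}
\begin{itemize}
\item[1.] A root $w$ for $\lambda$ has $\abs w=\abs\lambda e^{-\re w}$. So each
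right half-plane contains finitely many roots, and at most two roots share a real
part. The root in Proposition~\ref{prop:roots}(a) has $\abs{\im w}\leq\pi$, so
the largest real part of a root tends to infinity with $\abs\lambda$. Choose
distinct eigenvalues $\mu_j=\lambda_{k_j}$, $j\geq1$, for which this largest real
part $x_j$ is at least $j^2$. The rightmost roots for all the $\mu_j$ satisfy the
Blaschke condition in $\CC_+$. Let $\Theta$ be their Blaschke product, and define
$u$ by $\hat u(s):=\Theta(s)/(1+s)$.

\item[2.] Let $y_j$ be the trajectory of $u$ for the scalar system with $A=\mu_j$
and $b=1$, and let $K_j$ be the admissibility constant of that system. For some
$\delta_j\in(0,1)$ the function $\hat y_j=\hat u/(s-\mu_je^{-s})$ is analytic and
$O(\abs s^{-2})$ for $\re s\geq x_j-\delta_j$. Hence
$y_j(t)=O(e^{(x_j-\delta_j)t})$.

On the other hand, $K_j(t)$ is the $L^2(0,t)$ norm of the impulse response. By
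the residue expansion \cite[Chapter 4]{BC}, that response is the sum of
$e^{wt}/(1+w)$ over the rightmost roots, plus $o(e^{x_jt})$. Thus
$K_j(t)\geq c_je^{x_jt}$ for some $c_j>0$ and all large $t$. There is therefore
$T_j\geq1$ with
\[
Y_j(t):=\max_{r\leq t+\sqrt t}\abs{y_j(r)}\leq2^{-j}e^{-t\delta(t)}K_j(t)
\qquad(t\geq T_j).
\]

\item[3.] Put $\beta_1:=1$. For $j\geq2$ choose
$\beta_j\in(0,e^{-\abs{\mu_j}})$ so small that
\[
\beta_jY_j(t)\leq2^{-j}e^{-t\delta(t)}K_1(t)\qquad(T_1\leq t\leq T_j).
\]
Let $b_{k_j}:=\beta_j$, and let the other coordinates of $b$ be zero. Since
$\abs{\mu_j}\geq j^2$, the vector $b$ lies in $D(A^\infty)$ and is not of
exponential type. Also $K\geq\beta_jK_j$ for each $j$. Hence
$\beta_jY_j(t)\leq2^{-j}e^{-t\delta(t)}K(t)$ for all $j$ and all $t\geq T_1$. It
remains to sum over $j$.\qedhere
\end{itemize}
\end{proof}

\begin{rem}
The exponential factor in \eqref{eq:test} cannot be omitted, and its rate must
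depend on $u$. For $X=\CC$, $A=\lambda>0$, $b=1$ and a non-zero
$v\in C_c^\infty(0,1)$, the input $\dot v(t)-\lambda v(t-1)$ has the bounded
trajectory $v$, whereas $M(2n)\geq\lambda^n$.
\end{rem}

\section{Conclusions}\label{sec:5}

The boundedness of the generator, implicit in \cite{PZ}, cannot be removed by
choosing scalar inputs carefully. For a diagonal system in which every mode is
excited, a single non-zero input with an exponentially bounded trajectory already
forces $A$ to be bounded. If the eigenvalues are distinct and one asks for a
bounded trajectory of a non-zero $L^2$ input, the condition
$\lambda_k\in\Lambda_\tau$ can be relaxed to
$\sum_k\dist(\lambda_k,\Lambda_\tau)<\infty$, and no further.

Although we have worked with systems started from rest,
Theorem~\ref{thm:main} has a consequence for other initial data. Two solutions
with the same initial history differ by a trajectory. So if $b$ is not a vector
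of exponential type, then for each initial history \emph{at most one} scalar
input gives an exponentially bounded solution. In particular, if the delayed rod
starts on an unstable exponential solution, the zero input is the only one that
keeps the growth exponential. With such an actuator, any attempt to stabilise
that mode, by feedback or otherwise, makes the solution grow superexponentially
or cease to exist.

\end{document}
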